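\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\vol}{Vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\textbf{How Many Intervals Does a Generalized Hyperrectangle Need?\\ A Sharp Dimension-Free Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized hyperrectangle is a prediction set that assigns an arbitrary measurable subset of the line to each of $d$ outputs. It can be read by a person only if these subsets have few pieces. We determine the cost of this requirement when the response follows a mixture of $R$ log-concave densities. Suppose that each side length may grow by a factor $1+\eps$ and the miscoverage by a factor $1+\delta$. If $\eps\delta>1$, every generalized hyperrectangle can be replaced by one with $O_{\eps,\delta}(R)$ intervals per output, in every dimension. Once $\eps\delta\ge2$, $R$ intervals suffice. The threshold is sharp: if $\eps\delta<1$, a Gaussian mixture with a fixed number of components can require $e^{\Omega(d)}$ intervals. For a single log-concave density, with no symmetry assumption, an ordinary hyperrectangle attains the same coverage $1-\alpha$ with sides longer by a factor $1+O(\alpha)$. As an application, a split-conformal method that uses nearly linearly many samples in $Rd$ competes in volume with all generalized hyperrectangles, a class of infinite VC dimension.
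\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns any nonconformity score into a prediction set with finite-sample coverage \citep{vovk,papa}. With several outputs, the score also decides whether the set can be communicated. \citet{alami} propose \emph{generalized hyperrectangles} (GHs) for this purpose. These are Cartesian products of arbitrary measurable subsets of the line. A GH can be displayed one output at a time, and disconnected coordinate sets can make it much smaller than an ordinary hyperrectangle when the response is multimodal.

These two benefits may conflict. A coordinate set with three intervals is easy to read, and one with a million is not. With one output the conflict is mild, since the best set needs at most one interval per mode. With several outputs, gaps in different coordinates can be aligned so that they exclude the same outcomes. Length is then saved in every coordinate while coverage is lost only once, and nothing obvious limits the number of such gaps.

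Two questions follow. Can the efficiency of an arbitrary GH be obtained with few intervals, however many outputs there are? Can a procedure with finitely many samples compete with the best GH? We answer both for mixtures of log-concave densities, a class that includes the Gaussian mixture base model of \citet{alami}. Table~\ref{tab:main} gives the answer to the first question.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Intervals per output & Result\\
\midrule
$\eps\delta\ge2$ & $R$ suffice & Theorem~\ref{thm:R}\\
$\eps\delta>1$ & $R\exp\{5(1+\eps)/(\eps\delta-1)\}$ suffice & Theorem~\ref{thm:upper}\\
$\eps\delta<1$ & $e^{\Omega(d)}$ can be necessary, with $R$ fixed & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Replacing an arbitrary GH under a mixture of $R$ log-concave densities on $\R^d$, when side lengths may grow by a factor $1+\eps$ and miscoverage by a factor $1+\delta$.}
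\label{tab:main}
\end{table}

\paragraph{Summary of contributions.}
(i) We replace any GH by one whose number of intervals does not depend on the dimension, whenever $\eps\delta>1$ (Sections~\ref{sec:one}--\ref{sec:several}).
(ii) We show that disconnected coordinate sets save only an $O(\alpha)$ fraction of each side length under a log-concave law (Section~\ref{sec:single}).
(iii) We derive a finite-sample volume guarantee against all GHs (Section~\ref{sec:finite}).
(iv) We prove an exponential lower bound for $\eps\delta<1$, which locates the threshold exactly (Section~\ref{sec:lower}).

\section{Background and Notation}

\textbf{Setup and notation.} Write $[t]=\{1,\dots,t\}$. Lebesgue measure is $|\cdot|$ on $\R$ and $\vol$ on $\R^d$, and all sets are Borel. A \emph{box} is a product $B=\prod_{j=1}^dB_j$ of closed intervals, possibly empty or unbounded. The features are $X$, the response is $Y\in\R^d$, and $P_x$ is the law of $Y$ given $X=x$. Our geometric results concern one law $P$ on $\R^d$ and apply to each $P_x$ separately.

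\paragraph{Log-concave mixtures.}
We call a probability measure \emph{log-concave} if it has a log-concave Lebesgue density. Let $\cM_R^d$ be the set of mixtures of at most $R$ such measures on $\R^d$. No separation or conditioning assumption is made. We use three standard consequences of the theorems of \citet{prekopa}. Let $\mu$ be log-concave.
\begin{itemize}
\item[(L1)] If $B$ is a box with $\mu(B)>0$, every coordinate of $\mu(\cdot\mid B)$ has a log-concave density.
\item[(L2)] For a log-concave density on $\R$, the distribution function $F$ and the survival function $\bar F=1-F$ are log-concave.
\item[(L3)] For compact boxes $B^1,\dots,B^N$, the Minkowski average satisfies $\mu(\frac1N\sum_iB^i)\ge\prod_i\mu(B^i)^{1/N}$.
\end{itemize}

\paragraph{Conformal prediction.}
Given a score $s$ and calibration data $(X_i,Y_i)_{i\le n}$, let $\hat q_\alpha$ be the order statistic of rank $\lceil(n+1)(1-\alpha)\rceil$ among the values $s(X_i,Y_i)$, or $+\infty$ if this rank exceeds $n$. Split CP returns $\{y:s(X_{n+1},y)\le\hat q_\alpha\}$. This set contains $Y_{n+1}$ with probability at least $1-\alpha$ whenever the $n+1$ scores are exchangeable \citep{papa}.

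\section{Generalized Hyperrectangles with Few Intervals and Related Work}

\begin{definition}
A GH is a set $\cH=\prod_{j=1}^dH_j$ with $H_j\subseteq\R$. Its side lengths are the numbers $|H_j|$. It is a \emph{$k$-GH} if each $H_j$ is a union of at most $k$ bounded intervals. For $\alpha\in(0,1)$, put
\begin{align*}
V(P,\alpha)&=\inf\{\vol(\cH):\cH\text{ is a GH},\ P(\cH^c)\le\alpha\},\\
V_k(P,\alpha)&=\inf\{\vol(\cH):\cH\text{ is a $k$-GH},\ P(\cH^c)\le\alpha\}.
\end{align*}
\end{definition}

If $P$ has a density, a GH of positive probability and finite volume has finite side lengths. We assume finite side lengths from now on.

\begin{definition}
Let $\eps,\delta>0$. A GH $\cH'$ is an \emph{$(\eps,\delta)$-substitute} for $\cH$ under $P$ if
\[
|H'_j|\le(1+\eps)|H_j|\quad\text{for every }j\in[d],
\qquad
P(\cH'^c)\le(1+\delta)P(\cH^c).
\]
\end{definition}

\paragraph{Rectangularized scores.}
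Every score of the form $\max_js_j(x,y_j)$ gives a GH, and \citet{alami} obtain such scores by minimizing a multivariate score over all coordinates but one. Their norm-based and Gaussian scores give $1$-GHs. Their rectangularization of the sampling-based score of \citet{wang}, with $L$ draws, gives $L$-GHs. They prove coverage and containment properties, but do not compare volumes with $V(P,\alpha)$.

\paragraph{Restricted volume optimality.}
The closest statistical work is \citet{gao1}. For $d=1$, they show that distribution-free competition with all measurable sets is impossible, and they compete with $V_k$ instead. They note that $V_k=V$ for a density with at most $k$ modes. We determine what replaces this identity for several outputs. \citet{gao2} compete with Euclidean balls in high dimension. \citet{golla} obtain a $(1+\kappa,1+1/\kappa)$ approximation in miscoverage and size for conformal subgraphs by rounding a linear program. This is the same curve as our threshold. Their result concerns computation on a finite hypergraph and does not bound the number of pieces of a set.

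\paragraph{Rearrangement inequalities.}
For one centrally symmetric log-concave density, the inequality of \citet{rogers} and \citet{bll} implies that the centered box with sides $|H_j|$ is at least as probable as $\cH$; see \citet{pp} for this formulation. It does not cover skewed densities. Applied separately to the components of a Gaussian mixture, it loses a factor $R$ in each side length. Our bounds need no symmetry, and their loss does not depend on $R$.

\section{A Framework for Simplifying Generalized Hyperrectangles}

The idea is to look for boxes in which a given GH has a large share of the probability. Log-concavity then forces each coordinate set to fill a large share of the length of the corresponding side. Appendix~\ref{app} contains all proofs.

\subsection{One Box per Component}\label{sec:one}

For a level $\theta\in(0,1)$, we maximize $\mu(\cH\cap B)-\theta\mu(B)$ over boxes $B$. This objective is borrowed from excess-mass estimation \citep{ms}, and the comparison of a box with its truncations resembles the peeling of \citet{ff}.

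\begin{proposition}\label{prop:box}
Let $\mu$ be log-concave, $\cH$ a GH, $D$ a box and $\theta\in(0,1)$. There is a box $B\subseteq D$ such that
\begin{equation}\label{eq:peel}
\mu\big((D\setminus B)\setminus\cH\big)\ge(1-\theta)\,\mu(D\setminus B).
\end{equation}
Either $B$ is empty, or $\mu(B)>0$ and the following holds for each $j$. The side $B_j$ is the support of the density $m_j$ of the $j$th coordinate of $\mu(\cdot\mid B)$, and
\begin{align}
\int_T(\one_{H_j}-\theta)\,m_j&\ge0\quad\text{for every half-line }T,\label{eq:tails}\\
|H_j\cap B_j|&\ge\theta|B_j|.\label{eq:dense}
\end{align}
\end{proposition}

By \eqref{eq:dense}, the sides obtained from different components all consist largely of the same set $H_j$. Their union is therefore short, however many components there are.

\begin{theorem}\label{thm:R}
Let $P\in\cM_R^d$ and $\eps\delta\ge2$. Every GH has an $(\eps,\delta)$-substitute under $P$ that is an $R$-GH.
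\end{theorem}

\subsection{Several Boxes per Component}\label{sec:several}

Theorem~\ref{thm:R} loses a factor two because two sides may overlap exactly where $H_j$ is dense. To remove this loss, we need $H_j$ to be dense in every long subinterval of each side. We therefore allow boxes to split, and charge for the entropy of the resulting family. The charge is of the kind used in expander decompositions \citep{kvv}.

\begin{proposition}\label{prop:family}
Let $\mu$ be log-concave, $\cH$ a GH and $0<\lambda<\theta<1$. There is a family of at most $e^{(1-\theta)/\lambda}$ compact boxes whose union $U$ satisfies $(1-\theta)\mu(U^c)\le\mu(\cH^c)$. For every box $B$ in the family, every $j\in[d]$ and every interval $J\subseteq B_j$,
\begin{equation}\label{eq:local}
|H_j\cap J|\ge(\theta-\lambda)|J|-2\lambda|B_j|.
\end{equation}
\end{proposition}

The same bounded family works for all $d$ coordinates at once. This gives our main upper bound.

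\begin{theorem}\label{thm:upper}
Let $P\in\cM_R^d$ and $\eps\delta>1$, and put
\[
k=\Big\lfloor R\exp\Big(\frac{5(1+\eps)}{\eps\delta-1}\Big)\Big\rfloor .
\]
Every GH has an $(\eps,\delta)$-substitute under $P$ that is a $k$-GH. In particular, for $0<\alpha<1/(1+\delta)$,
\begin{equation}\label{eq:volume}
V_k\big(P,(1+\delta)\alpha\big)^{1/d}\le(1+\eps)\,V(P,\alpha)^{1/d}.
\end{equation}
\end{theorem}

In both theorems the miscoverage bound holds for each component separately. The substitute therefore remains a substitute if the mixing weights change.

\subsection{Equal Coverage under a Log-Concave Law}\label{sec:single}

For one component, no coverage needs to be given up. We apply Proposition~\ref{prop:box} at a sequence of levels and average the resulting boxes.

\begin{theorem}\label{thm:single}
Let $\mu$ be log-concave on $\R^d$ and $\alpha\in(0,1/2)$. For every GH $\cH$ with $\mu(\cH)\ge1-\alpha$, there is a box $W$ with
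\[
\mu(W)\ge1-\alpha,\qquad |W_j|\le\frac{1+2\alpha}{1-2\alpha}\,|H_j|\quad\text{for every }j\in[d].
\]
\end{theorem}

Thus, at high coverage, the Rogers--Brascamp--Lieb--Luttinger comparison survives the loss of symmetry up to a factor $1+O(\alpha)$ per side, uniformly in the dimension.

\subsection{Finite-Sample Coverage and Volume}\label{sec:finite}

The class of $k$-GHs has polynomial growth function, so the preceding results make $V(P,\alpha)$ a usable benchmark. Algorithm~\ref{alg} assumes a sampler $Q_x$ fitted on separate training data, which we treat as fixed. Its minimization ranges over the finitely many closed $k$-GHs whose endpoints are coordinates of the draws, with a fixed rule for ties.

\begin{algorithm}[ht]
\caption{Split CP with $k$ intervals per output}\label{alg}
\begin{algorithmic}[1]
\Require sampler $Q_x$, data $(X_i,Y_i)_{i\le n}$, test input $X_{n+1}$, $\alpha\in(0,1)$, $\gamma\in(0,1/8]$, integers $k,L$
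\For{$i\in[n+1]$}
\State Draw $L$ fresh independent points from $Q_{X_i}$
\State $\hat\cH^i\gets$ a smallest-volume closed $k$-GH missing at most $(1-4\gamma)\alpha L$ of them
\EndFor
\State $\hat q_\alpha\gets$ conformal quantile of $S_i=\max_j\operatorname{dist}(Y_{ij},\hat H^i_j)$, $i\in[n]$
\State \Return $\hat\cH=\prod_{j=1}^d\{y_j:\operatorname{dist}(y_j,\hat H_j^{n+1})\le\hat q_\alpha\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
For exchangeable data and any sampler, $\Pp(Y_{n+1}\in\hat\cH)\ge1-\alpha$.

Suppose further that the data are i.i.d., and let $(\eps,\delta,k)$ be as in Theorem~\ref{thm:upper}, or let $k=R$ and $\eps\delta\ge2$. Assume that, for all $x$, $P_x\in\cM_R^d$ and $|Q_x(\cH)-P_x(\cH)|\le\gamma\alpha$ for every $k$-GH $\cH$. If $0<\zeta\le\gamma\alpha$ and
\[
L\ge\frac{16kd\log(2L+1)+8\log(8/\zeta)}{\gamma^2\alpha},
\qquad n\ge\frac{8\log(1/\zeta)}{\gamma^2\alpha},
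\]
then, with probability at least $1-2\zeta$,
\[
P_{X_{n+1}}(\hat\cH)\ge1-\alpha
\quad\text{and}\quad
\vol(\hat\cH)^{1/d}\le(1+\eps)\,V\Big(P_{X_{n+1}},\frac{(1-6\gamma)\alpha}{1+\delta}\Big)^{1/d}.
\]
\end{theorem}

Without features, one training sample of size $L$ can replace all the draws, and no model is needed. A sample size nearly linear in $Rd$ then suffices to compete with every GH, without estimating the density or identifying its components.

\section{A Sharp Threshold for the Number of Intervals}\label{sec:lower}

One might expect the condition $\eps\delta>1$ to be an artifact of the proof, and the loss to vanish as more intervals are allowed. This suggests a question in the opposite direction:
\begin{center}
\emph{For a fixed number of components, can a moderate number of intervals beat the curve $\eps\delta=1$?}
\end{center}
The answer is negative, even for Gaussian components and even if only the volume is constrained.

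\begin{theorem}\label{thm:lower}
Let $\eps,\delta>0$ with $\eps\delta<1$, and let $0<\alpha<1/(1+\delta)$. There are $R$, $d_0$ and $c>0$, depending only on $(\eps,\delta,\alpha)$, with the following property. For every $d\ge d_0$, some mixture $P$ of $R$ Gaussians on $\R^d$ with a common positive definite covariance satisfies
\[
V_k\big(P,(1+\delta)\alpha\big)^{1/d}>(1+\eps)\,V(P,\alpha)^{1/d}
\qquad\text{for all }k\le e^{cd}.
\]
\end{theorem}

The restriction on $\alpha$ only excludes the case in which the empty set meets the relaxed coverage requirement. In the construction, each component lies near a line, and the component means lie on a fine lattice. A periodic coordinate set captures a fixed fraction of every component at once. A set that cannot resolve the lattice must instead contain many pseudorandom translates, and these fill almost the whole range. The pseudorandomness comes from the random Cayley graph argument of \citet{ar}.

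Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the exact worst-case price per output of a dimension-free number of intervals. For all $\delta>0$ and $0<\alpha<1/(1+\delta)$,
\[
\sup_R\ \inf_k\ \sup_{d,\;P\in\cM_R^d}
\left(\frac{V_k(P,(1+\delta)\alpha)}{V(P,\alpha)}\right)^{1/d}=1+\frac1\delta .
\]
Letting $\delta\downarrow0$ shows that the price at equal coverage is unbounded as $R$ grows. This lower bound applies to every hyperrectangular method, and to the rectangularized sampling-based score with subexponentially many draws. For $R=1$, by contrast, Theorem~\ref{thm:single} bounds that price by $1+O(\alpha)$.

\section*{Conclusion}

For mixtures of log-concave densities, the number of intervals that a GH needs changes abruptly at $\eps\delta=1$. Above this curve it is at most proportional to the number of components, in every dimension. Below it, the number can be exponential in the dimension. The upper bound yields conformal sets that are readable and that compete with all GHs.

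Several limitations remain. We do not settle the boundary case $\eps\delta=1$, or whether the factor in Theorem~\ref{thm:single} can be replaced by one. The mixtures in the lower bound have nearly collinear outputs, so well-conditioned models may admit better bounds. Theorem~\ref{thm:finite} is a statistical guarantee, and we do not claim that the minimization in Algorithm~\ref{alg} can be done in polynomial time.

\appendix
\section{Proofs}\label{app}

We parametrize boxes by their endpoints in the compact space $[-\infty,\infty]^{2d}$. If $\mu$ has a density, the maps $B\mapsto\mu(S\cap B)$, for fixed $S$, and $(B,B')\mapsto\mu(B\cap B')$ are continuous. We also use two lemmas on the line.

\begin{lemma}\label{lem:length}
Let $m$ be a log-concave density on $\R$ with support $I$, let $A\subseteq\R$, and let $\theta>0$. If $\int_T(\one_A-\theta)m\ge0$ for every half-line $T$, then $\theta|I|\le|A\cap I|$.
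\end{lemma}
\begin{proof}
For $s>0$, the set $\{m>s\}$ is an interval. Its complement is a disjoint union of at most two half-lines, so $\int_{\{m\le s\}}(\one_A-\theta)m\ge0$. Integrate against $s^{-2}\,ds$ over $(\tau,\infty)$, where $\tau>0$. Fubini's theorem gives
\[
\theta\int\min(1,m/\tau)\le\int_A\min(1,m/\tau)\le|A\cap I|.
\]
Let $\tau\downarrow0$ and apply monotone convergence.
\end{proof}

The second lemma is the classical covering argument for intervals.

\begin{lemma}\label{lem:cover}
A finite family of compact intervals with union $G$ has a subfamily $I_1,\dots,I_p$ with the same union and $\sum_i|I_i\cap A|\le2|G\cap A|$ for every $A$. Moreover, $G$ is a disjoint union of intervals $J_i\subseteq I_i$.
\end{lemma}
\begin{proof}
Take a minimal subfamily with union $G$. Among three intervals with a common point, one is covered by the other two. Hence no point lies in three members. Order the members by left endpoint and put $J_i=I_i\setminus\bigcup_{l<i}I_l$.
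\end{proof}

\paragraph{Proof of Proposition~\ref{prop:box}.}
By compactness, $v(B)=\mu(\cH\cap B)-\theta\mu(B)$ has a maximizer $B$ among boxes in $D$. The inequality $v(B)\ge v(D)$ is \eqref{eq:peel}. If $\mu(B)=0$, replace $B$ by the empty set. Otherwise, replace each side by the support of $m_j$. Either change affects only a $\mu$-null set.

For a half-line $T$, the set $B\cap\{y_j\notin T\}$ is a box up to a null set. Maximality and $\one_{\cH}(y)\le\one_{H_j}(y_j)$ give
\[
0\le\int_{B\cap\{y_j\in T\}}(\one_{\cH}-\theta)\,d\mu\le\mu(B)\int_T(\one_{H_j}-\theta)m_j .
\]
This is \eqref{eq:tails}. Now (L1) and Lemma~\ref{lem:length} give \eqref{eq:dense}. In particular, $B$ is compact.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:R}.}
Write $P=\sum_r\pi_r\mu_r$ and set $\theta=\delta/(1+\delta)$. Apply Proposition~\ref{prop:box} to each $\mu_r$ with $D=\R^d$. Let $H'_j$ be the union of the $j$th sides of the nonempty boxes obtained. Then $\cH'=\prod_jH'_j$ is an $R$-GH containing all these boxes. By \eqref{eq:peel},
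\[
\mu_r(\cH'^c)\le\frac{\mu_r(\cH^c)}{1-\theta}=(1+\delta)\mu_r(\cH^c)\quad\text{for every }r.
\]
Apply Lemma~\ref{lem:cover} to the intervals forming $H'_j$. By \eqref{eq:dense},
\[
|H'_j\setminus H_j|\le\sum_i|I_i\setminus H_j|\le\frac{1-\theta}{\theta}\sum_i|I_i\cap H_j|\le\frac2\delta|H_j| .
\]
Thus $|H'_j|\le(1+2/\delta)|H_j|\le(1+\eps)|H_j|$.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:family}.}
Let $\psi(t)=t\log(1/t)$ on $[0,1]$, with $\psi(0)=0$. We use
\[
0\le\psi(t)\le1-t,\qquad\psi(wq)=q\psi(w)+w\psi(q).
\]

\emph{Step 1: an extremal family.}
Give each box the value
\[
v(B)=\mu(\cH\cap B)-\theta\mu(B)-\lambda\psi(\mu(B)).
\]
We maximize the total value over finite families of boxes with pairwise $\mu$-null intersections. A box with $0<\mu(B)<e^{-(1-\theta)/\lambda}$ has negative value, and a null box has value zero. It therefore suffices to consider families of at most $e^{(1-\theta)/\lambda}$ boxes. By compactness the maximum is attained by such a family, which is then optimal among all finite families. Discard its null members. In every remaining box, replace each side by the support of the corresponding conditional marginal.

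Let $U$ be the union of the family. Comparison with the family $\{\R^d\}$ gives
\[
(1-\theta)\mu(U)\ge\sum_Bv(B)\ge\mu(\cH)-\theta,
\]
which rearranges to $(1-\theta)\mu(U^c)\le\mu(\cH^c)$.

\emph{Step 2: removing a slab.}
Fix a member $B$ and a coordinate $j$. Put $w=\mu(B)$. Let $m$ be the density of the $j$th coordinate of $\mu(\cdot\mid B)$, with distribution function $F$, and let $a<b$ be the endpoints of $B_j$, possibly infinite.

For $a\le t<z\le b$, replace $B$ by the two boxes $B\cap\{y_j\le t\}$ and $B\cap\{y_j\ge z\}$. Their masses are $wq$ and $wq'$, where $q=F(t)$ and $q'=\bar F(z)$. Since $q+q'\le1$,
\[
\psi(wq)+\psi(wq')-\psi(w)\le w\big(\psi(q)+\psi(q')\big).
\]
The replacement cannot increase the total value. Using $\one_\cH(y)\le\one_{H_j}(y_j)$ and dividing by $w$, we obtain
\[
\int_t^z(\one_{H_j}-\theta)m\ge-\lambda\big(\psi(q)+\psi(q')\big).
\]
Put $g=\one_{H_j}-(\theta-\lambda)$. Since $\psi(q)\le1-q=\int_t^zm+q'$,
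\begin{equation}\label{eq:slab}
\int_t^zgm\ge-\lambda\big(\bar F(z)+\psi(\bar F(z))\big).
\end{equation}
With $z=b$, this shows that $gm$ has nonnegative integral on every right half-line. By reflection the same holds on left half-lines. Lemma~\ref{lem:length} gives $(\theta-\lambda)|B_j|\le|H_j|$, so $a$ and $b$ are finite.

\emph{Step 3: from probability to length.}
Choose $y_0\in[a,b]$ such that $m$ is nondecreasing on $(a,y_0)$ and nonincreasing on $(y_0,b)$. Let $y_0\le u<z<b$. Monotonicity gives $\bar F(z)\le(b-z)m(z)$. By (L2), $\log\bar F$ lies below its tangent at $z$, so
\[
0=\log\bar F(a)\le\log\bar F(z)+(z-a)\frac{m(z)}{\bar F(z)} .
\]
Equivalently, $\psi(\bar F(z))\le(z-a)m(z)$. Substituting both bounds in \eqref{eq:slab} yields
\[
\int_t^zgm\ge-\lambda|B_j|\,m(z)\qquad\text{for all }t\in[u,z].
\]
The function $1/m$ is nondecreasing on $(u,z]$, so its superlevel sets there are intervals ending at $z$. Hence
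\[
\int_u^zg=\int_0^{1/m(z)}\bigg(\int_{\{y\in(u,z]\,:\,1/m(y)>s\}}gm\bigg)ds\ge-\lambda|B_j| .
\]
This extends to $z=b$ by continuity, and to subintervals of $[a,y_0]$ by reflection. Splitting an arbitrary interval $J\subseteq B_j$ at $y_0$ gives $\int_Jg\ge-2\lambda|B_j|$, which is \eqref{eq:local}.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Set
\[
\theta=\frac\delta{1+\delta},\qquad\lambda=\frac{\eps\delta-1}{5(1+\eps)(1+\delta)}>0.
\]
Then $\theta-5\lambda=1/(1+\eps)$ and $(1-\theta)/\lambda=5(1+\eps)/(\eps\delta-1)$. Apply Proposition~\ref{prop:family} to each component $\mu_r$ of $P$. This produces at most $k$ boxes in total. Let $H'_j$ be the union of their $j$th sides. The $k$-GH $\cH'=\prod_jH'_j$ contains all the boxes, so $\mu_r(\cH'^c)\le(1+\delta)\mu_r(\cH^c)$ for every $r$.

Apply Lemma~\ref{lem:cover} to the intervals forming $H'_j$, and apply \eqref{eq:local} to each $J_i\subseteq I_i$. We get
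\[
|H_j|\ge\sum_i|H_j\cap J_i|\ge(\theta-\lambda)|H'_j|-2\lambda\sum_i|I_i|\ge(\theta-5\lambda)|H'_j| .
\]
Thus $|H'_j|\le(1+\eps)|H_j|$. Taking the product over $j$ and the infimum over $\cH$ gives \eqref{eq:volume}.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:single}.}
Fix an integer $N$ so large that $h=(1-2\alpha)/N\le\alpha$. Put $\theta_i=ih$ and $\beta=\alpha+h\le2\alpha$.

\emph{Step 1: nested boxes.}
Let $B^0=\R^d$. For $i\in[N]$, obtain $B^i$ from Proposition~\ref{prop:box} with $D=B^{i-1}$ and $\theta=\theta_i$. The numbers $q_i=1-\mu(B^i)$ are nondecreasing. Summing \eqref{eq:peel} over the disjoint layers gives
\begin{equation}\label{eq:layers}
\alpha\ge\sum_{l\le i}(1-\theta_l)(q_l-q_{l-1})\ge(1-\theta_i)q_i .
\end{equation}
In particular $q_N\le1/2$, so all the boxes are nonempty. Let $\bar q=\frac1N\sum_{i=1}^Nq_i$. For $i=N$, the sum in \eqref{eq:layers} equals $2\alpha q_N+h\sum_{l<N}q_l$. Hence $2\alpha q_N+(1-2\alpha)\bar q\le\beta$. Since $\bar q\le q_N$ and $\beta\le2\alpha$,
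\begin{equation}\label{eq:mean}
\beta q_N+(1-\beta)\bar q\le\beta .
\end{equation}

\emph{Step 2: coverage of the average.}
Let $W^N=\frac1N\sum_{i=1}^NB^i$. By (L3), the inequality $\log t\le t-1$, and \eqref{eq:mean},
\[
\log\frac{1-\beta}{\mu(W^N)}\le\frac1N\sum_{i=1}^N\Big(\frac{1-\beta}{1-q_i}-1\Big)\le\frac{(1-\beta)\bar q}{1-q_N}-\beta\le0 .
\]
Thus $\mu(W^N)\ge1-\beta$.

\emph{Step 3: side lengths.}
Fix $j$ and $1\le i<N$. Let $m$ be the density of the $j$th coordinate of $\mu(\cdot\mid B^i)$, with survival function $\bar F$. Suppose that $B^i_j\setminus B^{i+1}_j$ has a nonempty left piece $J$, and call its right endpoint $z$. Then $m(z)>0$, and
\[
q:=\int_Jm\le1-\frac{\mu(B^{i+1})}{\mu(B^i)}\le q_{i+1}\le\frac12 .
\]
By (L2), $m/\bar F$ is nondecreasing, so $m\le m(z)/(1-q)$ on $J$. The weight $\omega=m/\min(m,m(z))$ therefore lies in $[1,1/(1-q)]$ on the interior of $J$.

By unimodality, $1/\min(m,m(z))$ is nonincreasing there. Integrating \eqref{eq:tails} over its superlevel sets gives $\int_J(\one_{H_j}-\theta_i)\omega\ge0$. It follows that
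\[
\theta_i|J\setminus H_j|\le\frac{1-\theta_i}{1-q}\,|J\cap H_j| .
\]
By \eqref{eq:layers}, $(1-\theta_i)q\le(1-\theta_{i+1})q_{i+1}+h\le\beta$. Hence
\[
\theta_i|J|\le\Big(1+\frac{(1-\theta_i)q}{1-q}\Big)|J\cap H_j|\le(1+2\beta)|J\cap H_j| .
\]
The same holds for right pieces, and for $J=B^N_j$ with $i=N$ by \eqref{eq:dense}. All these intervals are disjoint. Summation by parts now gives
\[
(1-2\alpha)|W^N_j|=h\sum_{i=1}^N|B^i_j|=\sum_{i=1}^{N-1}\theta_i|B^i_j\setminus B^{i+1}_j|+\theta_N|B^N_j|\le(1+2\beta)|H_j| .
\]
Finally, let $N\to\infty$, so that $\beta\to\alpha$. The boxes $W^N$ have bounded sides and mass at least $1-2\alpha$, so they stay in a bounded region. Any limit point $W$ has the required properties.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:finite}.}
The observations, each together with its own draws, are exchangeable. So are their scores, which proves marginal coverage.

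We use the relative deviation bound in \citet[Theorem~5.1]{bbl}. Consider a class of events with growth function $\Pi$ and an i.i.d.\ sample of size $L$. With probability at least $1-\zeta$, the true and empirical probabilities $p,\hat p$ of every event in the class satisfy
\[
(p-\hat p)^2\le4\max(p,\hat p)\,\frac{\log\Pi(2L)+\log(8/\zeta)}L .
\]
For complements of $k$-GHs, $\Pi(2L)\le(2L+1)^{2kd}$, so the right side is at most $\max(p,\hat p)\gamma^2\alpha/2$. If $\min(p,\hat p)\le\alpha$, then $\Delta=|p-\hat p|$ satisfies $\Delta^2\le(\alpha+\Delta)\gamma^2\alpha/2$, and hence $\Delta\le\gamma\alpha$.

Apply this to the draws from $Q_{X_i}$, conditionally on $X_i$, and use the assumption on the sampler. With probability at least $1-\zeta$, two things hold. First, $\hat\cH^i$ has $P_{X_i}$-miscoverage at most $(1-2\gamma)\alpha$. Second, the closure of every $k$-GH with $P_{X_i}$-miscoverage at most $(1-6\gamma)\alpha$ is feasible in the minimization. Thus $\vol(\hat\cH^i)\le V_k(P_{X_i},(1-6\gamma)\alpha)$. Theorem~\ref{thm:R} or~\ref{thm:upper} then gives both claimed bounds for $\hat\cH^{n+1}$.

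It remains to show that $\hat q_\alpha=0$ with probability at least $1-\zeta$, since then $\hat\cH=\hat\cH^{n+1}$. The events $\{S_i>0\}$ are independent, each with probability at most $(1-2\gamma)\alpha+\zeta\le(1-\gamma)\alpha$. By Bernstein's inequality, more than $(1-\gamma/2)\alpha n$ of them occur with probability at most $e^{-\gamma^2\alpha n/8}\le\zeta$. Our assumptions give $\gamma\alpha n\ge4$, so
\[
(1-\gamma/2)\alpha n\le\alpha n-2\le n-\lceil(n+1)(1-\alpha)\rceil .
\]
This proves the claim. Without features, the same argument applies conditionally on the single training sample.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}.}
\emph{Step 1: constants.}
Since $\eps\delta<1$, we can choose $\theta$ with $\delta/(1+\delta)<\theta<1/(1+\eps)$. Then choose $\pi\in(0,1)$ with $(1+\delta)\alpha<\pi<\alpha/(1-\theta)$, and $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
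\pi(1-\theta)+\eta\le\alpha,\qquad 2\eta\le1-(1+\delta)\alpha/\pi .
\end{equation}
Let $Z$ be standard normal. Choose positive integers $T$ and $M$ such that
\begin{equation}\label{eq:M}
\Pp(|Z|>T)\le\eta/2,\qquad M-1>(1+\eps)(\theta M+2T+2).
\end{equation}
Next choose an integer $K$ so large that $u=\sqrt{2M/(\eta K)}$ satisfies $u<1/2$ and
\begin{equation}\label{eq:K}
\big(M(1-u)-\eta/2\big)^{1-u}(\eta/2)^u\ge M-1 .
\end{equation}
This is possible because the left side tends to $M-\eta/2$ as $K\to\infty$. Set $R=K+1$ and $c=1/(16K^2)$. For large $d$, put $\ell=\lceil e^{2cd}\rceil$ and $N=M\ell$.

\emph{Step 2: pseudorandom shifts.}
Draw $s_{rj}$, for $r\in[K]$ and $j\in[d]$, independently and uniformly from $\{0,\dots,N-1\}$. Consider the inequalities
\begin{equation}\label{eq:bias}
\Big|\frac1d\sum_{j=1}^d\chi(s_{rj}-s_{r'j})\Big|\le\frac1K
\end{equation}
for $r\ne r'$ and nontrivial characters $\chi$ of $\Z/N\Z$. The summands are independent, centered and of modulus one. By Hoeffding's inequality for the real and imaginary parts, each inequality fails with probability at most $4e^{-d/(4K^2)}=4e^{-4cd}$. For large $d$ we have $4K^2Ne^{-4cd}<1$. We may therefore fix shifts satisfying all of \eqref{eq:bias}. Put $s_{0j}=0$.

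\emph{Step 3: the mixture and a small GH.}
For $0\le r\le K$, let $P_r$ be the law of the vector
\[
Y_j=Z+s_{rj}/\ell+\sigma\xi_j,\qquad j\in[d],
\]
where $Z,\xi_1,\dots,\xi_d$ are independent standard normal variables and $\sigma>0$. Each $P_r$ is Gaussian with covariance $\one\one^\top+\sigma^2I_d$. Set $P=(1-\pi)P_0+\frac\pi K\sum_{r=1}^KP_r$. Define
\[
G=\bigcup_{i\in\Z}\Big(\frac i\ell,\frac{i+\theta}\ell\Big),\qquad
A=[-T-1,T+1]\cup\big(G\cap[T+1,M+T+1]\big).
\]
Then $|A|=\theta M+2T+2$.

If $|Z|\le T$, then $Z$ is interior to $A$. If also $Z\in G$, then every $Z+s_{rj}/\ell$ is interior to $A$. Moreover, $\Pp(Z\in G)\to\theta$ as $\ell\to\infty$. For $d$ large, we can therefore choose $\sigma$ so small that
\[
P_0(A^d)\ge1-\eta,\qquad P_r(A^d)\ge\theta-\eta\quad(r\in[K]),\qquad
\Pp\big(\max_j|\sigma\xi_j|>1/\ell\big)\le\eta/2 .
\]
By \eqref{eq:eta}, $P(A^d)\ge1-\alpha$. Hence
\begin{equation}\label{eq:small}
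V(P,\alpha)^{1/d}\le\theta M+2T+2 .
\end{equation}

\emph{Step 4: discretizing a competitor.}
Let $\cH'$ be a $k$-GH with $k\le e^{cd}$ and $P(\cH'^c)\le(1+\delta)\alpha$. By \eqref{eq:eta}, $\frac1K\sum_{r=1}^KP_r(\cH')\ge2\eta$. Define
\begin{align*}
E_j&=\{i\in\Z:\operatorname{dist}(i/\ell,H'_j)\le2/\ell\},\\
C_r&=\{i\in\Z:|i|\le\ell T,\ i+s_{rj}\in E_j\text{ for all }j\}.
\end{align*}
Since $H'_j$ has at most $k$ components, $\#E_j\le\ell|H'_j|+5k$. For large $d$ we have $5k/\ell\le\eta/2$, and so
\begin{equation}\label{eq:count}
|H'_j|\ge\#E_j/\ell-\eta/2 .
\end{equation}
Under $P_r$, suppose that $Y\in\cH'$, $|Z|\le T$ and $\max_j|\sigma\xi_j|\le1/\ell$. Then $\lfloor\ell Z\rfloor\in C_r$. The density of $Z$ is at most one, so $P_r(\cH')\le\#C_r/\ell+\eta$. Summing over $r$ gives
\begin{equation}\label{eq:mass}
\sum_{r=1}^K\#C_r\ge\eta K\ell .
\end{equation}
Each $E_j$ contains every translate $C_r+s_{rj}$. In particular $\#E_j\ge\eta\ell$, and $|H'_j|\ge\eta/2$ for all $j$.

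\emph{Step 5: the translates cover almost everything.}
Since $N>2\ell T+1$, we may view each $C_r$ as a subset of $\Z/N\Z$. Put $a_r=\#C_r/N$ and $f_r=\one_{C_r}-a_r$. By \eqref{eq:mass}, $a:=\sum_{r=1}^Ka_r\ge\eta K/M$.

Write $\mathbb E_x$ for the average over $\Z/N\Z$. Each $f_r$ has mean zero and $\mathbb E_xf_r^2\le a_r$. For $r\ne r'$, Parseval's identity, \eqref{eq:bias} and Cauchy--Schwarz give
\[
\Big|\frac1d\sum_j\mathbb E_x\,f_r(x-s_{rj})f_{r'}(x-s_{r'j})\Big|
\le\frac1K\sum_{\chi\ne1}|\hat f_r(\chi)||\hat f_{r'}(\chi)|\le\frac{\sqrt{a_ra_{r'}}}K .
\]
Consequently,
\[
\frac1d\sum_j\mathbb E_x\Big(\sum_{r=1}^Kf_r(x-s_{rj})\Big)^2\le a+\frac1K\Big(\sum_r\sqrt{a_r}\Big)^2\le2a .
\]
Let $u_j$ be the fraction of $\Z/N\Z$ outside $\bigcup_{r=1}^K(C_r+s_{rj})$. At each such point the inner sum equals $-a$. Hence $\frac1d\sum_ju_j\le2/a\le u^2$. By Markov's inequality, at least $(1-u)d$ coordinates have $u_j\le u$. For these, $\#E_j\ge(1-u)N$, and \eqref{eq:count} gives $|H'_j|\ge M(1-u)-\eta/2$.

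The remaining coordinates satisfy the smaller bound $|H'_j|\ge\eta/2$. Thus \eqref{eq:K} yields $\vol(\cH')^{1/d}\ge M-1$. Taking the infimum over $\cH'$ and using \eqref{eq:M} and \eqref{eq:small}, we conclude that
\[
V_k\big(P,(1+\delta)\alpha\big)^{1/d}\ge M-1>(1+\eps)\,V(P,\alpha)^{1/d}.
\]
This completes the proof.\hfill$\square$

\end{document}
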